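# The Unlabeled Sample Complexity of Spectrally Transformed Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrally transformed kernel regression (STKR) measures smoothness with a kernel obtained by applying a monotone function $s$ to the eigenvalues of a base kernel. This kernel depends on the unknown input distribution. We determine what that dependence costs when $n$ out of $N$ inputs are labeled. First, we prove a minimax lower bound for every spectrum and every $s$: the problem is as hard as regression with a known input distribution and with $s$ *blurred* at scale $N^{-1/2}$ in $\sqrt\lambda$. Second, we show that kernel PCA with a linear probe matches this bound up to a factor $\log n$, without knowing $s$. Third, we find, with no logarithmic loss, when the rate $n^{-1/(1+p)}$ of STKR with an exactly known kernel is attainable. For $q$-step diffusion, $N\gtrsim q^2n^{1/(1+p)}$ is necessary and sufficient, whereas the existing STKR guarantee needs $N\gtrsim q^2n^{6/(1+p)}$. For $\alpha$-Hölder transformations, the minimax rate is $n^{-1/(1+p)}+\min\{n^{-1/2},(nN)^{-\alpha/(\alpha+2)}\}$. In both cases, unlabeled data can improve on every supervised method by a power of $n$.

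## 1 Introduction

Label propagation, Laplacian eigenmaps and spectral contrastive learning rest on a common belief: the target varies mostly along the leading eigenfunctions of a similarity kernel. Zhai et al. (2024) turned this belief into a general model. Given a base kernel $K(x,x')=\sum_i\lambda_i\psi_i(x)\psi_i(x')$, they assume that the target has bounded norm in the RKHS of the *spectrally transformed kernel* $K_s(x,x')=\sum_is(\lambda_i)\psi_i(x)\psi_i(x')$, where $s$ is non-decreasing and $s(\lambda)=O(\lambda)$.

If $K_s$ is known and $s(\lambda_i)\le i^{-1/p}$, ridge regression has error $O(n^{-1/(1+p)})$. But the $\psi_i$ depend on the input distribution, so $K_s$ must be learned from the $N=n+m$ inputs, $m$ of which are unlabeled. Zhai et al. bound the resulting error from above. Their first open problem asks whether a large $m$ can improve the minimax rate of supervised learning.

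The standard lower bounds for kernel regression do not settle this. They hold the input distribution fixed, so they do not depend on $m$. They show that $n^{-1/(1+p)}$ cannot be beaten, and leave open how many inputs are needed to reach it.

Our first contribution is *a lower bound that depends on $m$* (Theorem 1). It holds for each spectrum and each transformation separately, with a universal constant, even when the learner is told both.

Our second contribution is *a matching upper bound* (Theorem 2). One transform-agnostic estimator attains the lower bound with $N$ replaced by $N/\log n$. No eigengap, eigenvalue decay or continuity of $s$ is required, and an example shows that the logarithm cannot be deleted.

Our third contribution is *sharp unlabeled sample complexities* for polynomial and Hölder transformations (Theorems 3 and 4). For instance, for Lipschitz $s$ and $p=1/4$, the supervised minimax rate is $n^{-2/3}$, and the rate $n^{-4/5}$ is attainable if and only if $m\gtrsim n^{7/5}$.

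Together, these results answer the open problem and quantify the answer. Section 6 discusses limitations, Appendix A covers related work, and Appendix B contains all proofs.

## 2 Deriving the Blurred Transformation from Eigenvalue Resolution

We use the setting of Zhai et al. (2024), with their scale parameters set to one and with bounded labels. The input space $\mathcal X$ is compact, and the marginal $P_{\mathcal X}$ has full support. The base kernel $K$ is a centered Mercer kernel with $K(x,x)\le1$, and its integral operator has eigenvalues $\lambda_i$ and orthonormal eigenfunctions $\psi_i$. We write $\|\cdot\|$ for the norm of $L^2(P_{\mathcal X})$, and $\|\cdot\|_K$ for that of the RKHS $\mathcal H_K$.

A **pair** $(\boldsymbol\lambda,s)$ consists of:

1. a spectrum $\lambda_1\ge\lambda_2\ge\cdots\ge0$ with $0<\sum_i\lambda_i\le1$;
2. a non-decreasing function $s:[0,\lambda_1]\to[0,\infty)$ with $s(\lambda)\le\lambda$.

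Let $s_i:=s(\lambda_i)$. For $f=\sum_iu_i\psi_i$, let $\|f\|_s^2:=\sum_iu_i^2/s_i$, with $0/0=0$. This is the RKHS norm of $K_s$, and $|f(x)|\le\|f\|_K\le\|f\|_s$.

> **Problem.** Let $\mathcal P_K(\boldsymbol\lambda,s)$ be the set of distributions as above under which $K$ has spectrum $\boldsymbol\lambda$, $|y|\le1$, and $f^*(x):=\mathbb E[y|x]$ satisfies $\|f^*\|_s\le1$. Given $n\ge3$ labeled and $m\ge0$ unlabeled i.i.d. samples, determine
> $$\mathfrak M_{n,m}(\boldsymbol\lambda,s):=\sup_{(\mathcal X,K)}\ \inf_{\hat f}\ \sup_{P\in\mathcal P_K(\boldsymbol\lambda,s)}\mathbb E\|\hat f-f^*\|^2 .$$

The learner may use $\mathcal X,K,\boldsymbol\lambda$ and $s$. The ball $\|f\|_s\le1$ is the union of the classes in Assumption 3 of Zhai et al. over $\epsilon B^2\le1$. Their bound for known $K_s$ depends on $\epsilon$ and $B$ only through this product.

**Why blur?** When $P_{\mathcal X}$ is known, the minimax risk has the classical order
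$$\rho(n,\infty):=\sup_{j\ge1}\min\{j/n,\ s_j\}.$$
When it is not known, $\psi_i$ can be confused with later eigenfunctions. We will see that $N$ inputs may leave a fraction $1/(1+N(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2)$ of $\psi_i$ unlocated within the span of $\psi_i,\dots,\psi_j$. That part has to be learned from labels, however small $s_j$ is. This motivates the **blurred transformation** and its risk:
$$s_j^{[t]}:=\max_{i\le j}\frac{s_i}{1+t(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2},\qquad \rho(n,t):=\sup_{j\ge1}\min\Big\{\frac jn,\ s_j^{[t]}\Big\}.\tag{1}$$

Clearly $\rho(n,t/a)\le a\rho(n,t)$ for $a\ge1$. Since $s_i\le\lambda_i$,
$$\lambda_j<\lambda_i/4\quad\Longrightarrow\quad\frac{s_i}{1+t(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2}\le\frac4t .\tag{2}$$
Together with $\lambda_j\le1/j$, this gives
$$\rho(n,t)\le\max\{2n^{-1/2},\ 4/t\}.\tag{3}$$

## 3 Transform-aware: A Lower Bound for Every Spectrum

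➢ **Method:** We rotate one eigenfunction slightly into the span of later ones, in a direction given by an unknown sign vector, and take it as the target. All hypotheses must have the same kernel, the same support and exactly the prescribed spectrum. To achieve this, we make their covariance matrices conjugate under sign flips, so that they share a diagonal. We then realize them on one hypercube using signs of Gaussian vectors.

> **Theorem 1.** There is a universal constant $c>0$ such that, for every pair and all $n,m$,
> $$\mathfrak M_{n,m}(\boldsymbol\lambda,s)\ge c\,\rho(n,n+m).$$

*Remark.* Suppose that $\lambda_{Aj}<\lambda_j/4$ for all $j$, as for polynomially decaying spectra. Alternatively, suppose that $s_i\le As_j$ whenever $\lambda_i\le4\lambda_j$, as for a fixed power $s$. In either case (2) gives $\rho(n,t)\le\max\{A\rho(n,\infty),4/t\}$. The blur therefore matters only where *many eigenvalues are close together and $s$ is steep*. This is the situation in which one would use a long diffusion or a truncation.

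## 4 Transform-agnostic: Kernel PCA Matches the Lower Bound

➢ **Method:** Set aside a fitting set and a validation set, each with $n_0=\lfloor n/3\rfloor$ labeled samples. Use the other $k=N-2n_0\ge N/3$ inputs for pretraining.

1. Form $\hat\Sigma=\frac1k\sum_xK_x\otimes K_x$ on $\mathcal H_K$, where $K_x=K(x,\cdot)$. For $0\le d\le\operatorname{rank}\hat\Sigma$, let $\hat V_d$ be the span of its top $d$ eigenfunctions.
2. On the fitting set, compute the minimum-norm least squares fit in $\hat V_d$. Clip it to $[-1,1]$ and call it $\hat f_d$.
3. Output $\hat f=\hat f_{\hat d}$, where $\hat d$ minimizes $\sum_{\rm validation}(\hat f_d(x)-y)^2+32d$.

➢ **Results overview:** The analysis cuts the empirical spectrum at a level $\tau$ instead of at a fixed dimension. Part 1 bounds the expected number of empirical eigenvalues above $\tau$, which controls the estimation error. Part 2 bounds how much of $f^*$ leaks below $\tau$, which controls the approximation error.

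> **Theorem 2.** There is a universal constant $C$ such that, for every pair, every $K$ and every $P\in\mathcal P_K(\boldsymbol\lambda,s)$,
> $$\mathbb E\|\hat f-f^*\|^2\le C\Big[\rho\Big(n,\frac N{\log n}\Big)+\frac1n\Big].$$
> Consequently,
> $$c\,\rho(n,N)\ \le\ \mathfrak M_{n,m}(\boldsymbol\lambda,s)\ \le\ 2C\rho(n,N/\log n)\ \le\ 2C\rho(n,N)\log n .$$

*Remark.* The kernel PCA approximation bound of Zhai et al. (Theorem 5) is governed by $\lambda_{d+1}+\sqrt{d/m}$, and depends on $s$ only through $\sup s(\lambda)/\lambda$. Theorem 2 benefits from all of the decay of $s$ that survives the blur.

The lower bound of Theorem 1 is attained in the settings of Section 5. The upper bound is attained too.

**Proposition 1.** *For all large $n$ and every $m$, there is a pair with $\rho(n,N)\le8/n$ and $\mathfrak M_{n,m}\gtrsim(\log n)/n$.*

## 5 Sharp Thresholds: Polynomial and Hölder Transforms

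Fix $p\in(0,1]$ and let $r_n:=n^{-1/(1+p)}$. In this section, hidden constants depend only on $p$ and $\alpha$. All upper bounds are attained by the estimator of Section 4.

Let $\mathcal A_{p,q}$ be the set of pairs with $s_i\le i^{-1/p}$ for all $i$ and $s(\lambda)=\sum_{l=1}^q\pi_l\lambda^l$, where $\pi_l\ge0$. These are the degree-$q$ transformations in Assumption 1 of Zhai et al.

> **Theorem 3.** For all $n,m$ and $q\ge1$,
> $$r_n+\min\Big\{n^{-1/2},\frac{q^2/N}{\log^2\!\big(e+\frac{q^2}{Nr_n}\big)}\Big\}\ \lesssim\ \sup_{\mathcal A_{p,q}}\mathfrak M_{n,m}\ \lesssim\ r_n+\min\Big\{n^{-1/2},\frac{q^2}N\Big\}.$$
> The lower bound already holds for $q$-step diffusion, $s(\lambda)=\lambda_1(\lambda/\lambda_1)^q$. In particular, for $p<1$ and $q,m$ depending on $n$, the minimax rate is $O(r_n)$ if and only if $N=\Omega(q^2n^{1/(1+p)})$.

*Remark.* For $q$-step diffusion with $q\ge2$, Theorem 3 of Zhai et al. gives an approximation term of order at least $qr_n^{-2}/\sqrt N$. It certifies the rate $r_n$ only when $N\gtrsim q^2n^{6/(1+p)}$. Thus the factor $q^2$ cannot be improved by any method, while the $6$ can be lowered to $1$ and no further. Letting $q\to\infty$ shows that no sample size $m(n)$ gives a rate better than $n^{-1/2}$ uniformly over diffusion norms.

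For $\alpha\le1$, call $s$ *$\alpha$-Hölder* if $|s(\lambda)-s(\mu)|\le|\lambda-\mu|^\alpha$. For $1<\alpha\le2$, require instead that $|s'(\lambda)-s'(\mu)|\le|\lambda-\mu|^{\alpha-1}$. Let $\mathcal B_{p,\alpha}$ be the set of pairs with $s_i\le i^{-1/p}$ for all $i$ and with $\alpha$-Hölder $s$.

> **Theorem 4.** For $\alpha\in(0,2]$ and all $n,m$,
> $$\sup_{\mathcal B_{p,\alpha}}\mathfrak M_{n,m}\ \asymp\ r_n+h_{n,N},\qquad h_{n,N}:=\min\big\{n^{-1/2},\ (nN)^{-\frac\alpha{\alpha+2}}\big\}.$$

*Remark.* The second term depends on the *product* $nN$, because labels help to locate the part of the target that the inputs leave unresolved. For $p<1$, unlabeled data improves the rate exactly when $\alpha<2/(1+2p)$.

The hardest pair in Theorem 4 changes with $n$. The threshold is the same for problems that stay fixed.

**Corollary 2.** *Let $p<1$ and $N=n+m_n$. If $N=\Omega\big(n^{\frac{\alpha+2}{\alpha(1+p)}-1}\big)$, then $\mathfrak M_{n,m_n}=O(r_n)$ uniformly over $\mathcal B_{p,\alpha}$. Otherwise there is a single pair in $\mathcal B_{p,\alpha}$, with $s$ positive and $C^\infty$ on $(0,\lambda_1]$, such that along a subsequence*
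$$\mathfrak M_{n,m_n}/r_n\to\infty\qquad\text{and}\qquad\mathfrak M_{n,m_n}\gtrsim h_{n,N}/\log n .$$

## 6 Conclusion

Not knowing the input distribution has the same statistical effect as blurring the spectral transformation, and unlabeled samples narrow the blur. This determines the minimax risk for every spectrum and transformation up to $\log n$. It also gives the exact order of the number of inputs needed for polynomial and Hölder transformations.

**Limitations and open problems.** The lower bounds are worst-case over kernels with a given spectrum, so a particular kernel may be easier. We assume bounded labels and do not track the noise level. The upper bounds are in expectation and concern kernel PCA; we have not shown that the ridge estimator of Zhai et al. attains them. Two logarithmic gaps remain: the one between Theorems 1 and 2, and the one in Theorem 3 when $N$ is below the threshold.

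# Appendix

| Notation | Description |
|---|---|
| $N,\ k,\ n_0$ | Numbers of inputs, of pretraining inputs, and of fitting (or validation) samples |
| $s_j^{[t]},\ \rho(n,t)$ | Blurred transformation and its risk, defined in (1) |
| $\Sigma,\ \hat\Sigma$ | The operator $\mathbb E[K_x\otimes K_x]$ on $\mathcal H_K$ and its empirical version |
| $e_i=\sqrt{\lambda_i}\psi_i$ | Orthonormal eigenbasis of $\Sigma$, over $\lambda_i>0$ |
| $d_\tau$ | Number of eigenvalues of $\hat\Sigma$ larger than $\tau$ |
| $\operatorname{dist}$ | Distance in $L^2(P_{\mathcal X})$ |

## A Related Work

### A.1 Learning with Unlabeled Data

Separations between supervised and semi-supervised learning are known under cluster and manifold assumptions (Singh et al., 2008; Niyogi, 2013; Azizyan et al., 2013). Göpfert et al. (2019) study the question for general classes, and stress the difference between a fixed class and one that changes with $n$. Corollary 2 addresses this distinction.

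Regression on kernel principal components learned from unlabeled data was analyzed by Ji et al. (2012), Zhai et al. (2024), Kim and Kim (2026) and Seo et al. (2026). These works give sufficient sample sizes. For example, the basic bound of Seo et al. has a term proportional to $1/(N(\lambda_d-\lambda_{d+1})^2)$. Njaradi et al. (2026) analyze PCA pretraining in high-dimensional linear models. We are not aware of an earlier lower bound in $(n,m)$, valid for all estimators, for general spectra and transformations.

### A.2 Statistical Learning Theory on Kernel Methods

The condition $\|f^*\|_s\le1$ is a general source condition. Supervised spectral algorithms attain the known-marginal rate for power conditions (Dicker et al., 2017; Blanchard and Mücke, 2018), so the fact that $m=0$ suffices for a *fixed* polynomial is not new. Extensions cover products of operator monotone and Lipschitz functions (Bauer et al., 2007; Lin et al., 2020).

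Gupta and Sivananthan (2025) remove the product structure. They still require the index function to be covered by a finite qualification, which implies $s(4\lambda)=O(s(\lambda))$, and their constants grow exponentially with the qualification. Our results determine what happens beyond this doubling regime. Kim et al. (2026) compare principal component regression with other spectral filters instance by instance, whereas our comparison is minimax and against all estimators.

Several ingredients of our proofs are borrowed:

- Step 1 of Theorem 1 is the classical fixed-marginal argument (Caponnetto and De Vito, 2007).
- Rotating eigenvectors over a packing is standard in lower bounds for PCA (Vu and Lei, 2013; Cai et al., 2013). Realizing correlations by Gaussian signs uses the classical arcsine law.
- Lemma 6 combines a mean-square variant of the argument of Davis and Kahan (1970) with a standard change of norm (see Hucker and Wahl, 2022).
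- The exponent in Theorem 4 is suggested by the Schatten-class estimates of Aleksandrov and Peller (2010), although the proof does not use them.

## B Proofs

We use the following three published results.

**(F1)** (Mourtada et al., 2021, Theorem 1.) If $|y|\le1$, then minimum-norm least squares with $d$ features and $n_0$ samples, clipped to $[-1,1]$, has expected excess risk at most $8d/(n_0+1)$ over the best linear predictor. This holds for any distribution of the features.

**(F2)** (Tropp, 2012, Lemmas 3.4 and 5.8.) For independent random matrices $0\preceq X_a\preceq I$ and $\theta>0$,
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_aX_a\Big)\le\operatorname{tr}\exp\Big((e^\theta-1)\sum_a\mathbb EX_a\Big).$$

**(F3)** (Tropp, 2015, Theorem 7.7.1.) Let $Y$ be a sum of independent centered symmetric matrices, each $\preceq LI$. Let $\mathbb EY^2\preceq V$ and $v=\|V\|_{\rm op}$. Then for $u\ge\sqrt v+L/3$,
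$$\mathbb P(\lambda_{\max}(Y)\ge u)\le\frac{4\operatorname{tr}V}v\exp\Big(-\frac{u^2/2}{v+Lu/3}\Big).$$

### B.1 Proof of Theorem 1

The loss depends on the marginal, so we need Fano's method in the following form.

**Lemma 3.** *Consider distributions indexed by a finite set $\Omega$ with $|\Omega|\ge2$. Let them have marginals $P_\omega$, regression functions $f_\omega$ and data laws $\mathbb P_\omega$. Suppose that for some law $\mathbb Q$ and all $\omega\ne\omega'$,*
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\le\tfrac25\log|\Omega|,\qquad\int(f_\omega-f_{\omega'})^2\,d(P_\omega\wedge P_{\omega'})\ge\Delta .$$
*Then every estimator has risk at least $\Delta/40$ for some $\omega$.*

*Proof.* The losses of any function under two different hypotheses sum to at least $\Delta/2$. So the test that picks the hypothesis with the smallest loss errs only if the true loss is at least $\Delta/4$.

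Let $a$ be the success probability of this test under the uniform prior, and let $H$ be the binary entropy. Fano's inequality gives $a\log|\Omega|-H(a)\le\frac25\log|\Omega|$. Since $H(0.9)<\frac12\log2$, this forces $a<0.9$. ∎

By the Varshamov–Gilbert bound, for each $D\ge1$ there is a set $\Omega_D\subset\{\pm1\}^D$ with $\log|\Omega_D|\ge D/8$, whose elements differ pairwise in at least $D/4$ coordinates. For this set, $\mathrm{KL}\le D/20$ suffices in Lemma 3.

All labels below take values $\pm1$. The divergence between such labels with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. All input spaces are compact subsets of the unit ball of $\ell^2$, with the linear kernel. All marginals are symmetric, so the kernel is centered.

**Step 1: $\mathfrak M_{n,m}\gtrsim\min\{j/n,s_j\}$ for every $j$.** Assume $s_j>0$. Let $x$ have independent uniform coordinates $x_i=\pm\sqrt{\lambda_i}$, so that $\psi_i=x_i/\sqrt{\lambda_i}$. Put
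$$r=\tfrac1{20}\min\{j/n,s_j\},\qquad f_\omega=\sqrt{r/j}\,\sum_{i\le j}\omega_i\psi_i\quad(\omega\in\Omega_j).$$
Then $\|f_\omega\|_s\le1$. Let $\mathbb Q$ have the same inputs and uniformly random labels. Then $\mathrm{KL}\le nr\le j/20$, and Lemma 3 applies with $\Delta=r$.

**Step 2: reduction.** Fix $i\le j$ with $s_i>0$, and let $\delta=\sqrt{\lambda_i}-\sqrt{\lambda_j}$. We must show that
$$\mathfrak M_{n,m}\gtrsim\min\Big\{\frac jn,\frac{s_i}{1+N\delta^2}\Big\}.\tag{4}$$
If $j<2i$, the right side is at most $2\min\{i/n,s_i\}$. If $\lambda_j<\lambda_i/4$, it is at most $4\min\{1/n,s_1\}$ by (2). Step 1 covers both cases.

So assume $D:=j-i\ge j/2$ and $\lambda_j\ge\lambda_i/4$. Set
$$\gamma=\lambda_i-\lambda_j\le2\delta\sqrt{\lambda_i},\qquad\phi^2=10^{-6}\min\Big\{\frac1{1+N\delta^2},\frac D{ns_i}\Big\}.$$

**Step 3: the marginals.** Call the coordinates $i,\dots,j$ *the block*, and renumber them $0,\dots,D$. Let $\Lambda=\operatorname{diag}(\lambda_i,\dots,\lambda_j)$. Let $O$ be the plane rotation by angle $\phi$ from $(1,0,\dots,0)$ toward $(0,1,\dots,1)/\sqrt D$, and let $A=O\Lambda O^\top$.

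With $\Gamma=\Lambda-\lambda_iI$, we have $A-\Lambda=O\Gamma O^\top-\Gamma$. Since $\|\Gamma\|_{\rm op}=\gamma$ and $\|O-I\|_F\le\sqrt2\phi$, it follows that $\|A-\Lambda\|_F\le2\sqrt2\gamma\phi$. Also $A_{aa}\ge\lambda_i/4$ for all $a$.

Define $R_{ab}=A_{ab}/\sqrt{A_{aa}A_{bb}}$ and $G_{ab}=\sin(\pi R_{ab}/2)$. Then $G$ has unit diagonal, and
$$\|G-I\|_F\le\varepsilon:=18\gamma\phi/\lambda_i\le0.02 .$$
In particular $G\succ0$.

For $\omega\in\Omega_D$, let $J_\omega=\operatorname{diag}(1,\omega)$ and $z=J_\omega\operatorname{sign}(g)$, where $g\sim\mathcal N(0,G)$. The arcsine law $\mathbb E[\operatorname{sign}g_a\operatorname{sign}g_b]=\frac2\pi\arcsin G_{ab}$ gives $\mathbb Ezz^\top=J_\omega RJ_\omega$.

Let $w=\operatorname{tr}A\le2D\lambda_i$. Draw $x\sim P_\omega$ as follows:

- With probability $w$, set $x_a=\sqrt{A_{aa}/w}\,z_a$ on the block, and zero elsewhere.
- With probability $1-w$, set $x$ to zero on the block. Set each other coordinate to $x_l=\pm\sqrt{\lambda_l/(1-w)}$, with independent uniform signs.

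The support is compact, lies in the unit ball, and does not depend on $\omega$. The covariance is $J_\omega AJ_\omega$ on the block and $\operatorname{diag}(\lambda_l)$ elsewhere, with no cross terms. So the spectrum is exactly $\boldsymbol\lambda$.

The vector $v_\omega=(\cos\phi,\ \omega\sin\phi/\sqrt D)$ is a unit eigenvector with eigenvalue $\lambda_i$. Define
$$f_\omega(x)=\sqrt{\frac{s_i}{4\lambda_i}}\,\langle v_\omega,x\rangle .$$
Under $P_\omega$ we have $\|f_\omega\|_s=1/2$.

**Step 4: divergence.** Under $\mathbb Q$, let $z$ be uniform, and let the labels have mean $f_0(x)=\sqrt{s_i/(4\lambda_i)}\,x_0\cos\phi$. Note that $|f_0|\le1/2$. By data processing,
$$\mathrm{KL}(\text{law of }z\,\|\,\text{uniform})\le\mathrm{KL}(\mathcal N(0,G)\|\mathcal N(0,I))\le\varepsilon^2/2 .\tag{5}$$
Here we applied $u-\log(1+u)\le u^2$, valid for $|u|\le1/2$, to the eigenvalues of $G-I$. By the chain rule,
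$$\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\le\frac{Nw\varepsilon^2}2+\frac{4n}3\int(f_\omega-f_0)^2dP_\omega\le1296\,DN\delta^2\phi^2+\frac{ns_i\phi^2}3\le\frac D{20}.$$

**Step 5: separation.** Fix $\omega\ne\omega'$. On the first part of the support, $F=f_\omega-f_{\omega'}$ is a linear form in $z$. Writing $\mathbb E_0$ for expectation under uniform $z$,
$$\mathbb E_0F^2\ge\frac{s_i\sin^2\phi}{16w},\qquad\mathbb E_0F^4\le3(\mathbb E_0F^2)^2 .$$

Let $\zeta$ be the minimum of $1$ and the two densities of $z$ with respect to the uniform law. By (5) and Pinsker's inequality, each law is within total variation $0.01$ of uniform. Hence $\mathbb E_0(1-\zeta)^2\le\mathbb E_0(1-\zeta)\le0.02$. By Cauchy–Schwarz,
$$\int F^2d(P_\omega\wedge P_{\omega'})\ge w\,\mathbb E_0[F^2\zeta]\ge w(1-\sqrt{0.06})\,\mathbb E_0F^2\ge\frac{s_i\sin^2\phi}{32}.$$
Lemma 3 now gives $\mathfrak M_{n,m}\gtrsim s_i\phi^2$, which is (4). ∎

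### B.2 Bounding the Estimation and Approximation Errors

**Lemma 4.** *Conditionally on the pretraining inputs, for every $d$,*
$$\mathbb E\|\hat f-f^*\|^2\le2\operatorname{dist}^2(f^*,\hat V_d)+80(d+1)/n_0 .$$

*Proof.* Condition also on the fitting set. Let $\mathcal E_d=\|\hat f_d-f^*\|^2$ and $Z_d=(\hat f_d(x)-y)^2-(f^*(x)-y)^2$. Then $|Z_d|\le4$, $\mathbb EZ_d=\mathcal E_d$ and $\mathbb EZ_d^2\le16\mathcal E_d$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-Z_d/32}\le e^{-\mathcal E_d/64}$.

Let $S_d$ be the sum of $Z_d/32$ over the validation set, and let $U_d=n_0\mathcal E_d/64-S_d$. Then $\mathbb Ee^{U_d}\le1$, so
$$\mathbb E\max_d(U_d-d)\le\log\sum_{d\ge0}e^{-d}\le1 .$$
Since $\hat d$ minimizes $S_d+d$, we have $n_0\mathcal E_{\hat d}/64\le(U_{\hat d}-\hat d)+S_d+d$. Therefore $\mathbb E\mathcal E_{\hat d}\le2\mathcal E_d+64(d+1)/n_0$. Average over the fitting set and apply (F1). ∎

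**Lemma 5.** *If $\tau>\mu>0$ and $\mu\ge\lambda_{d+1}$, then*
$$\mathbb Ed_\tau\le d+e^{-k(\sqrt\tau-\sqrt\mu)^2}\sum_{i>d}\frac{\lambda_i}\mu\,e^{-\frac k2(\tau-\mu)(1-\lambda_i/\mu)}\le d+\frac1\mu e^{-k(\sqrt\tau-\sqrt\mu)^2}.$$

*Proof.* Let $\theta=\log(\tau/\mu)$ and $g=k(\tau-\mu)$. Compress $\hat\Sigma$ to the span of $e_{d+1},\dots,e_J$, and let $M_J$ count the eigenvalues of the compression above $\tau$. Apply (F2) and subtract the dimension from both sides. This gives
$$(e^{k\theta\tau}-1)\,\mathbb EM_J\le\sum_{i>d}(e^{g\lambda_i/\mu}-1).$$
By interlacing, $\liminf_JM_J\ge d_\tau-d$. By Fatou's lemma, the same bound holds with $d_\tau-d$ in place of $M_J$.

From $\theta\ge2(1-\sqrt{\mu/\tau})$ we get $k\theta\tau\ge g+k(\sqrt\tau-\sqrt\mu)^2$. Hence
$$e^{k\theta\tau}-1\ge e^{k(\sqrt\tau-\sqrt\mu)^2}(e^g-1).$$
Finally, for $u\in[0,1]$, convexity of $\sinh$ gives
$$\frac{e^{gu}-1}{e^g-1}=e^{-g(1-u)/2}\,\frac{\sinh(gu/2)}{\sinh(g/2)}\le ue^{-g(1-u)/2}.\qquad∎$$

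Given $\tau,\gamma>0$, split $f^*=f_{\rm lo}+\sum_{\ell\ge0}f_\ell$ along its eigenfunction expansion. The part $f_{\rm lo}$ collects the terms with $\lambda_i\le\tau+\gamma$. The part $f_\ell$ collects those with $\tau+2^\ell\gamma<\lambda_i\le\tau+2^{\ell+1}\gamma$. Each part $f$ satisfies $\|f\|^2\le\|f\|_s^2\max s_i$, where the maximum is over its terms.

**Lemma 6.** *If $\tau\ge\max\{1/n,\ 36(\log n)/k\}$, then*
$$\Big(\mathbb E\operatorname{dist}^2(f^*,\hat V_{d_\tau})\Big)^{1/2}\le\|f_{\rm lo}\|+\sqrt{\frac{3\tau}k}\sum_{\ell\ge0}\frac{\|f_\ell\|}{2^\ell\gamma}+\frac4n .$$

*Proof.* Let $\hat Q$ be the spectral projection of $\hat\Sigma$ onto $[0,\tau]$. Since $(I-\hat Q)f_\ell\in\hat V_{d_\tau}$,
$$\operatorname{dist}(f^*,\hat V_{d_\tau})\le\|f_{\rm lo}\|+\sum_\ell\|\hat Qf_\ell\| .\tag{6}$$

First, we bound $\hat Qf_\ell$ in the norm of $\mathcal H_K$. For $b>\tau$, let $\mathcal H_b=\operatorname{span}\{e_i:\lambda_i\ge b\}$, and define
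$$\beta=\sup\big\{(\mathbb E\|\hat Qf\|_K^2)^{1/2}:\ f\in\mathcal H_b,\ \|f\|_K\le1\big\}\le1 .$$
For such an $f$, let $g=\Sigma^{-1}f\in\mathcal H_b$. Then $\|g\|_K\le1/b$ and $\|g\|^2=\langle g,\Sigma g\rangle_K\le1/b$. Write $\hat Qf=\hat Q\hat\Sigma g+\hat Q(\Sigma-\hat\Sigma)g$. We have
$$\|\hat Q\hat\Sigma g\|_K\le\tau\|\hat Qg\|_K,\qquad\mathbb E\|(\Sigma-\hat\Sigma)g\|_K^2\le\frac{\mathbb E[g(x)^2K(x,x)]}k\le\frac1{kb}.$$
Hence $\beta\le\tau\beta/b+(kb)^{-1/2}$, that is, $\beta\le\sqrt{b/k}/(b-\tau)$. On $\mathcal H_b$ we have $\sqrt b\|f\|_K\le\|f\|$. Taking $b=\tau+2^\ell\gamma$ gives
$$(\mathbb E\|\hat Qf_\ell\|_K^2)^{1/2}\le\frac{\|f_\ell\|}{\sqrt k\,2^\ell\gamma}.\tag{7}$$

Second, we change norms. Let $Y=(\Sigma+\tau)^{-1/2}(\Sigma-\hat\Sigma)(\Sigma+\tau)^{-1/2}$ and $v=1/(k\tau)\le1/(36\log n)$. The compression of $Y$ to the span of $e_1,\dots,e_J$ satisfies (F3) with $L=v$ and
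$$V=v\operatorname{diag}\Big(1,\frac{\lambda_2}{\lambda_2+\tau},\dots,\frac{\lambda_J}{\lambda_J+\tau}\Big),\qquad\operatorname{tr}V\le v(1+n).$$
Letting $J\to\infty$, the event $Y\preceq I/2$ fails with probability at most $4(n+1)e^{-3/(28v)}\le16/n^2$.

On this event $\Sigma\preceq2\hat\Sigma+\tau I$, so $\|\hat Qf\|^2\le3\tau\|\hat Qf\|_K^2$ for all $f\in\mathcal H_K$. Off this event, the distance is at most $\|f^*\|\le1$. Combine these bounds with (6) and (7) using Minkowski's inequality. ∎

Lemmas 4 and 6 show that, for every $\tau$ allowed in Lemma 6 and every $\gamma>0$,
$$\mathbb E\|\hat f-f^*\|^2\lesssim\|f_{\rm lo}\|^2+\frac\tau N\Big(\sum_{\ell\ge0}\frac{\|f_\ell\|}{2^\ell\gamma}\Big)^2+\frac{1+\mathbb Ed_\tau}n .\tag{8}$$

### B.3 Proof of Theorem 2

Let $t=N/\log n$, $\rho=\rho(n,t)$ and $r=\rho+1/n$. Let $d=\lfloor n\rho\rfloor$ and $\mu=\max\{\lambda_{d+1},1/n\}$.

First, we show that
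$$s_i\le4r\big(1+t(\sqrt{\lambda_i}-\sqrt\mu)_+^2\big)\quad\text{for all }i.\tag{9}$$
Since $(d+1)/n>\rho$, definition (1) forces $s^{[t]}_{d+1}\le\rho$. Together with monotonicity of $s$, this gives $s_i\le\rho\big(1+t(\sqrt{\lambda_i}-\sqrt{\lambda_{d+1}})_+^2\big)$ for all $i$. That proves (9) when $\mu=\lambda_{d+1}$. When $\mu=1/n$, either $s_i\le\lambda_i\le4/n$, or $\sqrt{\lambda_i}\le2(\sqrt{\lambda_i}-\sqrt\mu)$. In both cases (9) follows.

Second, choose $\sqrt\tau=\sqrt\mu+11/\sqrt t$ and $\gamma=\sqrt{\tau/t}$. Since $k\ge N/3$, this $\tau$ is allowed in Lemma 6. Lemma 5 gives $\mathbb Ed_\tau\le d+ne^{-121k/t}\le d+1$.

Third, if $\lambda_i\le\tau+u\gamma$ with $u\ge1$, then $\sqrt{\lambda_i}-\sqrt\mu\le(11+u/2)/\sqrt t$. So (9) gives $s_i\lesssim ru^2$. Thus $\|f_{\rm lo}\|^2\lesssim r$ and $\|f_\ell\|\lesssim2^\ell\sqrt r\,\|f_\ell\|_s$.

Use the last bound for $\ell\le\log_2n$, and use $\|f_\ell\|\le1$ for larger $\ell$. Since $\sum_\ell\|f_\ell\|_s^2\le1$, Cauchy–Schwarz gives
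$$\sum_\ell2^{-\ell}\|f_\ell\|\lesssim\sqrt{r\log n}+1/n .$$
As $\tau/(N\gamma^2)=1/\log n$, every term of (8) is $O(r)$. This proves the first claim.

For the second claim, if $s_1\ge1/n$ then $\rho\ge1/n$, so $r\le2\rho$. Otherwise $\rho=s_1$, and the zero predictor has error at most $s_1$. ∎

### B.4 Proof of Proposition 1

Let $D=\lceil\sqrt n\rceil$. Let $\mathcal X$ consist of the $2D$ signed coordinate vectors of $\mathbb R^D$, with the linear kernel. Let $U$ be uniform on $\mathcal X$, and let $U_a$ be uniform on the two points of the $a$-th axis. Put
$$P_a=(1-\gamma)U+\gamma U_a,\qquad\gamma^2=\frac{\log D}{5ND}.$$
For large $n$ we have $\gamma\le1/D$. Every $P_a$ has the spectrum $\lambda_2=\dots=\lambda_D=(1-\gamma)/D$ and $\lambda_1=\lambda_2+\gamma\in[1/D,2/D]$.

Let $s_1=(\log D)/(5n)$, which is at most $\lambda_1$ for large $n$, and let $s$ vanish below $\lambda_1$. Since $N(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2\ge N\gamma^2/(4\lambda_1)\ge(\log D)/40$, we have $\rho(n,N)\le8/n$.

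Take $f_a(x)=\sqrt{s_1/\lambda_1}\,x_a$ with labels $\pm1$. Let $\mathbb Q$ have inputs from $U$ and uniformly random labels. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(\mathbb P_a\|\mathbb Q)\le N\gamma^2D+ns_1=\tfrac25\log D .$$
The $a$-th axis alone gives separation $\Delta\ge\lambda_2s_1/\lambda_1\ge s_1/4$. Lemma 3 completes the proof. ∎

### B.5 Proof of Theorem 3

We begin with three observations that are also used for Theorem 4.

- Take $j=\lceil nr_n\rceil$ eigenvalues equal to $j^{-1/p}$, the rest zero, and any $s$ with $s_1=\lambda_1$. Then Theorem 1 gives $\mathfrak M_{n,m}\gtrsim r_n$.
- By Theorem 2 and (3), the error of $\hat f$ is always $O(n^{-1/2})$.
- The error never exceeds $4$, so in upper bounds we may assume that $n$ exceeds a constant depending on $p$. Then every $\tau\ge r_n$ is allowed in Lemma 6.

**Upper bound.** We may assume $q^2/N\le n^{-1/2}$ and $s\not\equiv0$. Regard $s$ as a polynomial on $[0,\infty)$. It satisfies $s(a\lambda)\le a^qs(\lambda)$ for $a\ge1$.

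Let $r=r_n+q^2/N$ and $d=\lceil nr\rceil$, so that $d^{-1/p}\le r$. Define $\nu$ by $s(\nu)=d^{-1/p}$, and let $\mu=\max\{\nu,24r\}$. If $\mu\ge\lambda_1$, then $\|f^*\|^2\le s_1\le24r$, and Lemma 4 with dimension zero suffices. Otherwise $d^{-1/p}\le s(\mu)\le24r$, and we choose $\gamma=\mu/q$ and $\tau=\mu+\gamma$.

First, we bound $\mathbb Ed_\tau$. For $i>d$, let $u_i=\lambda_i/\mu$. Since $s_i\le i^{-1/p}<s(\mu)$, we have $u_i<1$ and $u_i^q\le s_i/s(\mu)\le d/i$. Let $g=k\mu/q$. Since $k\mu\ge8Nr$, we have both $g\ge8q$ and $g\ge\sqrt{k\mu}\ge\sqrt{nr_n}$.

If $u_i\ge1/2$, then $e^{-2(1-u_i)}\le u_i$, so $e^{-g(1-u_i)/2}\le u_i^{2q}\le(d/i)^2$. If $u_i<1/2$, then $e^{-g(1-u_i)/2}\le e^{-g/4}$. So Lemma 5 gives
$$\mathbb Ed_\tau\le d+\sum_{i>d}(d/i)^2+ne^{-\sqrt{nr_n}/4}\lesssim d .$$

Second, $\|f_{\rm lo}\|^2\le s(\mu(1+2/q))\le24e^2r$. Also $\|f_\ell\|^2\le\tau+2^{\ell+1}\gamma\le2^{\ell+2}\mu$. So the middle term of (8) is $O(\mu^2/(N\gamma^2))=O(q^2/N)$. The error is therefore $O(r)$.

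**Lower bound.** Let $X=q^2/(Nr_n)$ and
$$r=\min\Big\{n^{-1/2},\frac{q^2}{N\log^2(e+X)}\Big\}.$$
By the first observation, we may assume $r\ge2r_n$. Let $j=\lfloor nr\rfloor\ge2$ and $L=(1+1/p)\log(r/r_n)$. Take
$$\lambda_1=r,\qquad\lambda_2=\dots=\lambda_j=re^{-L/q},\qquad s(\lambda)=r(\lambda/r)^q,$$
with all other eigenvalues zero.

The trace is at most $nr^2\le1$, and $s_j=re^{-L}=(nr)^{-1/p}\le j^{-1/p}$. So this pair belongs to $\mathcal A_{p,q}$. Since $r/r_n\le X$,
$$N(\sqrt{\lambda_1}-\sqrt{\lambda_j})^2\le\frac{NrL^2}{4q^2}\le\frac{(1+1/p)^2}4 .$$
Hence $\rho(n,N)\gtrsim r$, and Theorem 1 applies.

Finally, if $p<1$ then $n^{-1/2}/r_n\to\infty$. So each side of the theorem is $O(r_n)$ exactly when $X=O(1)$. ∎

### B.6 Proof of Theorem 4

**Upper bound.** We use the Hölder condition only through
$$s(\mu+u)\le2s(\mu)+u^\alpha\qquad(0\le u\le\mu,\ \ \mu+u\le\lambda_1).\tag{10}$$
For $\alpha\le1$ this is immediate. For $\alpha>1$, it follows from $s(\mu-u)\ge0$ and
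$$s(\mu+u)-2s(\mu)+s(\mu-u)=\int_0^u\big[s'(\mu+v)-s'(\mu+v-u)\big]dv\le u^\alpha .$$

Inequality (10) for $\alpha=2$ implies it for $\alpha'=2/(1+2p)$, and $(nN)^{-\alpha'/(\alpha'+2)}\le r_n$. So it suffices to treat $\alpha<2$. We may also assume $(nN)^{-\alpha/(\alpha+2)}\le n^{-1/2}$. Set
$$r=r_n+(nN)^{-\frac\alpha{\alpha+2}},\quad d=\lceil nr\rceil,\quad\mu=\max\{\lambda_{d+1},r\},\quad\gamma=\min\Big\{\frac\mu2,\frac1{\sqrt{Nd}}\Big\},\quad\tau=\mu+\gamma .$$
Since $r\le2n^{-1/2}$, we have $1/N\le\mu\le8/d$, and so $\tau/N\lesssim\gamma^2$. Moreover, $\gamma^\alpha\le(Nnr)^{-\alpha/2}\le r$.

First, $(\sqrt\tau-\sqrt\mu)^2\ge\gamma^2/(6\mu)$, so Lemma 5 gives
$$\mathbb Ed_\tau\le d+\mu^{-1}e^{-N\gamma^2/(18\mu)} .$$
If $\gamma=(Nd)^{-1/2}$, the last term is at most $18/(N\gamma^2)=18d$. If $\gamma=\mu/2$, it is at most $ne^{-nr_n/72}=O(1)$.

Second, $s\le r$ on $[0,\min\{\mu,\lambda_1\}]$, because $s_{d+1}\le d^{-1/p}\le r$ and $s(\lambda)\le\lambda$. Together with (10), this shows that for all $u\ge0$,
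$$\lambda_i\le\mu+u\quad\Longrightarrow\quad s_i\le2r+u^\alpha+2u\mathbf 1\{u>\mu\}.$$
Taking $u=2\gamma$ gives $\|f_{\rm lo}\|^2\le6r$. Taking $u=2^{\ell+2}\gamma$ for $f_\ell$ gives
$$\sqrt{\frac\tau N}\sum_\ell\frac{\|f_\ell\|}{2^\ell\gamma}\lesssim\sqrt r\sum_\ell2^{-\ell(1-\alpha/2)}+\sqrt{\frac\mu N}\sum_{\ell:\,2^{\ell+2}\gamma>\mu}(2^\ell\gamma)^{-1/2}\lesssim\sqrt r+\frac1{\sqrt N}.$$
By (8), the error is $O(r)$.

**Lower bound.** The term $r_n$ follows from the first observation in B.5, with $s(\lambda)=\lambda$. So assume $h:=h_{n,N}\ge2r_n$. We build a block of eigenvalues with a weight $w\in(0,1]$, which is needed for Corollary 2. Let
$$j=\lceil nh\rceil,\qquad\mu=\frac w{2j},\qquad\gamma=\frac w{2\sqrt{jN}}\le\mu .$$
The block has one eigenvalue $\mu+\gamma$ and $j-1$ eigenvalues $\mu$, so its trace is at most $w$. Using $j\le2nh$ and the definition of $h$,
$$\mu\ge\frac{wh}4,\qquad\gamma^\alpha\ge\frac{w^2h}8,\qquad N(\sqrt{\mu+\gamma}-\sqrt\mu)^2\le\frac{N\gamma^2}{4\mu}\le1.\tag{11}$$

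Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the step
$$\sigma(\lambda)=c_\alpha w^3h\,\chi\Big(\frac{\lambda-\mu}\gamma\Big).$$
By (11), for a small enough constant $c_\alpha>0$, the function $\sigma/w$ is $\alpha$-Hölder and $\sigma(\lambda)\le w\lambda$.

Take $w=1$, $s=\sigma$, and this block as the whole spectrum. Then $s_1=c_\alpha h$ and $s_i=0$ for $i\ge2$, so the pair belongs to $\mathcal B_{p,\alpha}$. By (11), $\rho(n,N)\ge c_\alpha h/2$. Theorem 1 completes the proof. ∎

### B.7 Proof of Corollary 2

For $p<1$, the condition on $N$ is equivalent to $h_{n,N}=O(r_n)$. So the first claim follows from Theorem 4.

Suppose instead that $h_{n,N}/r_n$ is unbounded. For $l\ge1$, build the block and the step of B.6 at a sample size $n_l$, with weight $w_l=2^{-l}$. Denote their parameters by $h_l,j_l,\mu_l,\gamma_l,\sigma_l$. Let $J_l=j_1+\dots+j_l$, with $J_0=0$ and $\mu_0=1$. Choose $n_1<n_2<\cdots$ recursively so that
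$$h_l\ge16^lr_{n_l},\qquad\log n_l\ge8^l,\qquad2\mu_l<\min\{\mu_{l-1},\ (J_{l-1}+1)^{-1/p}\}.$$
This is possible because $2\mu_l\le1/(n_lr_{n_l})$, which tends to zero as $n_l$ grows.

Concatenate the blocks, and let $s=\sum_l\sigma_l$. Since $\sum_lw_l=1$, the trace is at most one, $s(\lambda)\le\lambda$, and $s$ is $\alpha$-Hölder. The steps occur on disjoint intervals that accumulate only at zero. So $s$ is positive and $C^\infty$ on $(0,\lambda_1]$.

We next check the decay condition. The first eigenvalue of block $l$ has index $J_{l-1}+1$, and there $s\le2\mu_l\le(J_{l-1}+1)^{-1/p}$. The other eigenvalues of the block have indices at most $J_l$, and
$$s(\mu_l)=s(\mu_{l+1}+\gamma_{l+1})\le2\mu_{l+1}\le(J_l+1)^{-1/p}.$$
So the pair belongs to $\mathcal B_{p,\alpha}$.

Finally, use the indices $i=J_{l-1}+1$ and $j=J_l$ in (1). By (11) and Theorem 1,
$$\mathfrak M_{n_l,m_{n_l}}\gtrsim8^{-l}h_l\ge\max\{2^lr_{n_l},\ h_l/\log n_l\}.\qquad∎$$
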